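# Exact Worst-Case Gain Thresholds for Adaptive Topology Estimation and Synchronization of Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the feedback gain at which adaptive topology estimation becomes stable for every persistently exciting reference, for identical scalar linear agents with nonnegative directed couplings. For an irreducible compact convex set of weights, it is the gain at which a common quadratic Lyapunov function appears. Above it, one simple updating law is always stable. Below it, every nondegenerate bilinear law driven by edge errors diverges exponentially for some arbitrarily slow topology and some arbitrarily weak excitation. For $N$ agents with weights in $[0,w_d]$ we compute the threshold exactly; it is asymptotic to $Nw_d/(2(\mathrm e^2-1))$. We also find the exact thresholds of two laws from the literature. That of the edge-agreement law has order $Nw_d/\sqrt\lambda$ for $N\ge4$, where $\lambda$ is the algebraic connectivity of the spanning tree used as coordinates. An explicit example illustrates the instability.

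## I. Introduction

The interaction topology of a dynamical network is often unknown, and it may drift while the network operates. A common way to estimate it is to make the network track an auxiliary signal and to update the estimated weights from the tracking error [1], [2]. The tracking loop has a feedback gain, which must be chosen before the topology is known.

Estimation was combined with synchronization in [3]. Wang, Restrepo and Dimarogonas [4] extended this to directed time-varying graphs, using the edge errors along a spanning tree of the complete graph. Constant signed graphs are treated in [5], [6]. In particular, [6] proves that for a node-based law it is enough for the gain to exceed minus the least eigenvalue of the symmetric part of the Laplacian. However, these works give only sufficient conditions, obtained from quadratic Lyapunov functions.

Such conditions might be expected to be conservative for nonnegative weights. Averaging algorithms can converge without a common quadratic Lyapunov function [7], and the symmetric part of a stable directed Laplacian can be indefinite [8]. Slow variation, moreover, usually removes the need for a common Lyapunov function. We therefore ask how much gain is really needed, and whether the choice of spanning tree matters.

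This paper answers both questions for identical scalar linear agents, when stability is required for all persistently exciting references.

- For irreducible weight sets and nondegenerate bilinear laws driven by edge errors, a common quadratic Lyapunov function is necessary, however slowly the weights vary (Theorem 1). For constant weights, one such law is stable at every gain that stabilizes the isolated agents.
- For weights in $[0,w_d]$, the threshold is the root of an explicit scalar equation (Proposition 2).
- For $N\ge4$, the worst growth rate of the law of [4] equals its quadratic Lyapunov bound whenever that bound is positive, even with constant weights or leakage (Theorem 2). The required gain has order $N$ for a star and $N^2$ for a path (Proposition 3).
- For the law of [6], the largest gain bound over weights in $[0,w_d]$ is unnecessary for constant weights but exact for slowly varying ones (Proposition 4).

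To our knowledge these thresholds are new. We use the classical averaging criterion for instability of slow adaptation [9], and a separation argument modelled on necessity proofs in robust control [10], [11]. The use of large inputs to generate rotations is standard in geometric control [12].

Section II formulates the problem. Section III treats general bilinear laws, and Section IV treats the laws of [4] and [6]. Section V gives an example, and Section VI concludes.

## II. Preliminaries

### A. Notations

Let $N\ge3$, $\mathbb E:=\mathbf 1^\perp\subset\mathbb R^N$ and $P:=I-\mathbf 1\mathbf 1^\top/N$. Operators on $\mathbb E$ are identified with matrices $M=PMP$. They form a space $\mathbb M$ with inner product $\langle M,M'\rangle=\operatorname{tr}M^\top M'$, and their inverses and determinants are taken on $\mathbb E$. Denote by $\mathcal Q$ the symmetric positive definite operators on $\mathbb E$. The standard basis vectors are $e_i$, and $[s]_+:=\max\{s,0\}$. The Laplacian of the weights $w=(w_{ij})_{i\ne j}$ is given by
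$$[L(w)x]_i=\sum_{j\ne i}w_{ij}(x_i-x_j).$$

### B. Model and problem formulation

We consider the network and control input of [4], with unit coupling strength and internal dynamics $f_i(x_i)=\alpha x_i$:
$$\dot x=\alpha x-L(w(t))x+u,\qquad u=-c_1(x-\hat x)+\dot{\hat x}+L(\hat w)\hat x-\alpha\hat x .\tag{1}$$
Here $\hat x(t)$ is the auxiliary signal and $\hat w$ is the weight estimate. The *gain* is $\kappa:=c_1-\alpha$, and we assume $\kappa>0$ throughout.

**Assumption 1.** The weights are Lipschitz, with $|\dot w_{ij}|\le\rho$. They take values in a compact convex set $\mathcal W$ of nonnegative weights.

The main example is the box $\mathcal W_d:=[0,w_d]^{N(N-1)}$.

Put $\tilde x:=x-\hat x$, $y:=P\tilde x$ and $v:=P\hat x$. The vector $y$ carries the same information as the edge errors $\tilde x_i-\tilde x_j$, and the synchronization error is $Px=y+v$. We call $v$ an *excitation* if it is bounded, globally Lipschitz, and
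$$\int_t^{t+T}v(s)v(s)^\top ds\succeq\mu P\quad\text{for all }t\ge0$$
for some $T,\mu>0$. This implies the edgewise excitation condition in Proposition 1 of [4].

Let $\dot{\hat w}$ be a bilinear function of $(y,v)$. Then $PL(\dot{\hat w})=-\Gamma(yv^\top)$ for a unique linear map $\Gamma$ on $\mathbb M$. With $\Theta:=PL(\hat w-w)$ and $A(w):=\kappa P+PL(w)$, the closed loop is
$$\dot y=-A(w)y+\Theta v,\qquad \dot\Theta=-\Gamma(yv^\top)-PL(\dot w).\tag{2}$$
The law is *nondegenerate* if $\Gamma$ is invertible; otherwise some linear functional of $\Theta$ is never corrected. Two examples are
$$\dot{\hat w}_{ij}=y_iv_j,\tag{3}$$
$$\dot{\hat w}_{ij}=(Qy)_i\,(v_j-v_i),\qquad Q\in\mathcal Q.\tag{4}$$
For (3), $\Gamma$ is the identity. The law of [4] is (4), with $Q$ the Laplacian of the chosen spanning tree. For $v,x\in\mathbb E$ we have $\sum_j(v_j-v_i)(x_j-x_i)=v^\top x+Nv_ix_i$. Hence (4) has
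$$\Gamma(M)=\Gamma_0(QM),\qquad \Gamma_0(M):=M+NP\operatorname{diag}(M_{ii})P,\tag{5}$$
where $\Gamma_0$ is symmetric and positive definite.

**Remark 1.** One has $\Theta=0$ exactly when $\hat w_{ij}=w_{ij}+a_j$ with $\sum_ja_j=0$. Networks differing in this way have the same edge dynamics, so $\Theta$ is the identifiable part of the error. If for every $j$ some $w_{ij}$ vanishes, subtracting $\min_{i\ne j}\hat w_{ij}$ removes the ambiguity.

The quantity $\max_ix_i-\min_ix_i$ is a norm on $\mathbb E$, and it does not increase along $\dot x=-L(w(t))x$. Therefore $\dot y=-A(w(t))y$ is exponentially stable with rate $\kappa$ under every variation of the weights. Any instability of (2) is caused by the adaptation.

The *unperturbed system* is (2) without the term $PL(\dot w)$. If $w$ and $v$ have period $T$, its *growth rate* $\gamma$ is $T^{-1}$ times the logarithm of the spectral radius of its monodromy matrix. We say that the loop *diverges* if $\gamma>0$. In that case, for almost every initial condition of (2),
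$$\limsup_{t\to\infty}t^{-1}\log\|Px(t)\|\ge\gamma,\qquad \limsup_{t\to\infty}t^{-1}\log\|\Theta(t)\|\ge\gamma .$$
Indeed, two solutions of (2) differ by an unperturbed solution, so those with exponent below $\gamma$ start in a proper affine subspace. By (2), if one of $y,\Theta$ has exponent below $\gamma$, so does the other.

Finally, define
$$\kappa_Q(\mathcal W):=\max_{w\in\mathcal W,\ y\in\mathbb E\setminus\{0\}}\frac{-y^\top QL(w)y}{y^\top Qy},\qquad \kappa^*(\mathcal W):=\inf_{Q\in\mathcal Q}\kappa_Q(\mathcal W),$$
and write $\kappa_Q(w)$ when $\mathcal W=\{w\}$. The operators $-A(w)$, $w\in\mathcal W$, have a common strict quadratic Lyapunov function exactly when $\kappa>\kappa^*(\mathcal W)$.

## III. Topology Estimation under Slowly Varying Weights

### A. Sufficient gain

We begin with a version of the classical stability result [13].

**Proposition 1.** *Let Assumption 1 hold. Suppose that $\Gamma(M)=\Gamma_0(QM)$, with $Q\in\mathcal Q$ and $\Gamma_0$ any symmetric positive definite map, and that $\kappa>\kappa_Q(\mathcal W)$. Then, for every excitation, the unperturbed system is exponentially stable and*
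$$\limsup_{t\to\infty}\,(\|y\|+\|\Theta\|)\le C\rho,$$
*where $C$ does not depend on $\rho$ or $w(\cdot)$.*

*Proof.* Let
$$V:=y^\top Qy+\langle\Theta,\Gamma_0^{-1}\Theta\rangle .\tag{6}$$
Along the unperturbed system,
$$\dot V=-2y^\top QA(w)y\le-2\big(\kappa-\kappa_Q(\mathcal W)\big)\,y^\top Qy .\tag{7}$$
We claim that $V$ contracts by a uniform factor over each excitation window of length $T$. Otherwise there is a sequence of weights, windows and solutions with initial value $V=1$ and $\int\|y\|^2\to0$. After shifting time, a subsequence of $(y,\Theta,v)$ converges uniformly by the Arzelà–Ascoli theorem. In the limit $y=0$ and $\Theta$ is a nonzero constant. The integrated $y$-equation gives $\Theta v\equiv0$, which contradicts excitation. Exponential stability follows, and variation of constants gives the bound. ∎

The law (3) has the required form for *every* $Q$, with $\Gamma_0(M)=Q^{-1}M$. It is therefore stable whenever $\kappa>\kappa^*(\mathcal W)$. In particular, since each $-A(w)$ is Hurwitz, it is stable for every constant topology and every $\kappa>0$.

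### B. Necessary gain

**Assumption 2 (irreducibility).** The operators $PL(w)$, $w\in\mathcal W$, have no common invariant subspace other than $\{0\}$ and $\mathbb E$.

This holds whenever $\mathcal W$ has an interior point, because $w\mapsto PL(w)$ maps onto $\mathbb M$.

**Theorem 1.** *Let $\mathcal W$ be a compact convex set of nonnegative weights satisfying Assumption 2, and let $\rho>0$.*

*(i) If $\kappa>\kappa^*(\mathcal W)$, the conclusions of Proposition 1 hold for the law (3).*

*(ii) If $0<\kappa<\kappa^*(\mathcal W)$, then for every nondegenerate bilinear law there exist smooth periodic weights satisfying Assumption 1, and a smooth excitation $v_0$ of the same period, such that the loop with $v=\delta v_0$ diverges for all sufficiently small $\delta>0$. The weights can be taken in the relative interior of $\mathcal W$.*

*Proof.* Part (i) was shown above. For (ii), call a *pulse* a pair $(w,p)$, where $w$ is a constant in the relative interior of $\mathcal W$ and $p:\mathbb R\to\mathbb E$ is smooth with compact support. Its *input* is $v_p:=\dot p+A(w)p$, and its *moment* is $\int pv_p^\top dt$. Finite sums of moments form a convex cone $\mathcal C\subseteq\mathbb M$.

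*Step 1: $\mathcal C=\mathbb M$.* Otherwise $\mathcal C$ lies in a closed half-space, so some nonzero $X\in\mathbb M$ satisfies
$$\int p^\top X\big(\dot p+A(w)p\big)\,dt\ge0\quad\text{for every pulse}.\tag{8}$$
Take $p=\beta(t)(a\cos\omega t+b\sin\omega t)$, with $a,b\in\mathbb E$ and a nonzero scalar bump function $\beta$. Dividing (8) by $\omega$ and letting $\omega\to\infty$ gives $a^\top Xb\ge b^\top Xa$. Exchanging $a$ and $b$ shows that $X$ is symmetric.

Now take $p=\beta(t)a$. The first term of (8) integrates to zero. By continuity in $w$,
$$Y_w:=XA(w)+A(w)^\top X\succeq0\quad\text{for all }w\in\mathcal W .$$
Since $-A(w)$ is Hurwitz, the Lyapunov equation gives $X\succeq0$. If $a\in\mathbb E$ and $Xa=0$, then $a^\top Y_wa=0$, so $XA(w)a=Y_wa=0$. Thus the kernel of $X$ in $\mathbb E$ is a common invariant subspace, and it is trivial by Assumption 2. Hence $X\in\mathcal Q$ and $\kappa\ge\kappa_X(\mathcal W)\ge\kappa^*(\mathcal W)$, a contradiction.

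*Step 2: construction of the signals.* Choose finitely many pulses whose inputs together span $\mathbb E$. This is possible because $\int v_p=A(w)\int p$. By Step 1, we can add further pulses so that the moments sum to $-\Gamma^{-1}(P)$.

Place the pulses on disjoint time intervals, and hold $w$ at the corresponding value on each. Between them, set $p=v_p=0$ and move $w$ smoothly along a segment to its next value, slowly enough that $|\dot w_{ij}|\le\rho$. Close the cycle and repeat it with period $T$. This defines $w(t)$, $p(t)$ and an excitation $v_0(t)$ with
$$\dot p=-A(w(t))p+v_0,\qquad -\Gamma\Big(\int_0^Tpv_0^\top dt\Big)=P .$$
In the notation of Lemma 2 in the Appendix, this says that $y_P=p$ and $\mathcal F(P)=P$. So $\mathcal F$ has the eigenvalue $1$, and Lemma 2 gives divergence. ∎

**Remark 2.** The theorem concerns guarantees that hold for all excitations. A particular excitation may be safe at a smaller gain. Schemes with projection, an adaptive gain, or $L(\hat w)x$ in place of $L(\hat w)\hat x$ in (1) are outside the class (2). Here and below, nothing is claimed at the threshold itself.

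### C. The threshold for bounded weights

For $\tau\ge0$, put $h_m(\tau):=\sum_{i=1}^m(\tau+i-\frac12)^{-1}$.

**Proposition 2.** *One has $\kappa^*(\mathcal W_d)=\kappa_P(\mathcal W_d)=w_d\tau_N$, where $\tau_N$ is the unique positive root of*
$$\frac1{h_{\lfloor N/2\rfloor}(\tau)}+\frac1{h_{\lceil N/2\rceil}(\tau)}=1 .\tag{9}$$
*Moreover, $\tau_N/N\to1/(2(\mathrm e^2-1))\approx0.078$.*

*Proof.* For each real $s$, the set $\{Q\in\mathcal Q:\kappa_Q(\mathcal W_d)\le s\}$ is a convex cone invariant under relabelling of the agents. Averaging any member over all relabellings gives a positive multiple of $P$. Hence $\kappa^*=\kappa_P$.

Maximizing over each weight separately, $\kappa_P/w_d$ is the maximum over $\mathbb E\setminus\{0\}$ of $\Phi(y)/\|y\|^2$, where
$$\Phi(y):=\sum_{i,j}[y_i(y_j-y_i)]_+ .$$
Let $y\in\mathbb R^N$ have nonnegative entries $a_1\ge\dots\ge a_m$ with sum $S_+$, and negative entries whose moduli sum to $S_-$. The nonnegative entries contribute to $\Phi$ the amount
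$$\sum_{j<i}a_i(a_j-a_i)=\tfrac12S_+^2-\sum_i(i-\tfrac12)a_i^2,$$
and the negative entries contribute similarly. By Cauchy–Schwarz, $\sum_i(\tau+i-\frac12)a_i^2\ge S_+^2/h_m$, with equality for the decreasing sequence $a_i\propto(\tau+i-\frac12)^{-1}$. Therefore
$$\tau\|y\|^2-\Phi(y)\ge\Big(\frac1{h_m}-\frac12\Big)S_+^2+\Big(\frac1{h_{N-m}}-\frac12\Big)S_-^2,\tag{10}$$
where an empty group contributes nothing. Equality is attained for any prescribed $m,S_+,S_-$.

On $\mathbb E$ we have $S_+=S_-$. So $\kappa_P\le w_d\tau$ exactly when $1/h_m+1/h_{N-m}\ge1$ for all $0<m<N$. The sequence $h_m$ is positive and concave, so $1/h_m$ is convex and the balanced split is the worst. The left side of (9) increases to infinity and is below $1$ at $\tau=0$, so the root is unique and positive.

Finally, for $\theta>0$ both sums in (9), evaluated at $\tau=\theta N$, tend to $\log(1+1/(2\theta))$. This equals $2$ at $\theta=1/(2(\mathrm e^2-1))$. ∎

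## IV. Stability Analysis of the Edge-Based and Node-Based Laws

Theorem 1 bounds the gain of all nondegenerate laws at once, but a given law may need more. In this section the amplitude of the excitation is not required to be small.

### A. Rotations generated by the excitation

Fix the law (4), and give $\mathbb E\times\mathbb M$ the Euclidean norm $\sqrt V$ defined by (5) and (6). The excitation acts through the skew-adjoint operators
$$B_v(y,\Theta):=\big(\Theta v,\,-\Gamma_0(Qyv^\top)\big),\qquad v\in\mathbb E .$$
Let $G$ be the closure of the group generated by all $\exp B_v$. It is compact. We use the theorem of Eaton and Perlman [14]: *if the closed subgroup of $O(n)$ generated by a set of hyperplane reflections is infinite and irreducible, then it is $O(n)$.*

**Lemma 1.** *If $N\ge4$, then $G$ is transitive on the unit sphere of $\mathbb E\times\mathbb M$.*

*Proof.* In this proof $\mathbb E$ carries the inner product $y^\top Qy'$. By (5), $B_v^2(y,0)=(-K_vy,0)$, where
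$$K_v:=PD_vQ,\qquad D_v:=\operatorname{diag}(v^\top v+Nv_i^2).$$
For $v\ne0$, $K_v$ is self-adjoint and positive definite. Let $u_k$ be an orthonormal eigenbasis, with eigenvalues $\omega_k^2$. The planes $\Pi_k$ spanned by $(u_k,0)$ and $B_v(u_k,0)$ are mutually orthogonal. The flow $\exp(tB_v)$ rotates $\Pi_k$ by the angle $\omega_kt$ and fixes the orthogonal complement of their sum.

Call $v$ *good* if the $\omega_k$ are rationally independent. By Kronecker's theorem, $G$ then contains every rotation of a single plane $\Pi_k$.

*Step 1: the good vectors have positive measure.* Let $a=e_1-e_2$. Let $b\in\mathbb E$ have $b_1=b_2=0$ and distinct entries $b_3,\dots,b_N$. For $v=a+\sqrt s\,b$ we have $D_v=D_a+sD_b$ and $K_v=K_a+sK_b$.

The diagonal entries $d_j(s)$ of $D_a+sD_b$ are increasing affine functions. Their zeros are $-(N+2)/b^\top b$ for $j\le2$ and $-2/(b^\top b+Nb_j^2)$ for $j\ge3$, so no zero is shared by three indices. By the Cauchy–Binet formula, $\det(K_a+sK_b)$ is a positive multiple of
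$$\sum_i\prod_{j\ne i}d_j(s).$$
This polynomial vanishes at each shared zero. It also vanishes between consecutive distinct zeros, where $\sum_j1/d_j$ changes sign. With $m$ distinct zeros, this gives $(N-m)+(m-1)=N-1$ distinct negative roots.

By Rellich's theorem [15, Ch. II], the eigenvalues $\lambda_k(s)$ of the self-adjoint pencil $K_a+sK_b$ can be labelled analytically on $\mathbb R$. They satisfy $\lambda_k'\ge\lambda_{\min}(K_b)>0$. So each has exactly one zero $s_k$, and these zeros are the distinct roots just found.

Suppose that a nontrivial combination $\sum c_k\sqrt{\lambda_k}$ vanishes on $(0,\infty)$. Continue the identity down to the largest $s_k$ with $c_k\ne0$. Exactly one term has unbounded derivative there, which is impossible. Hence each nontrivial integer combination has only countably many zeros, and a good $v$ exists.

Near a good vector the $\omega_k$ are distinct, hence analytic in $v$, and no nontrivial integer combination vanishes identically. So almost every nearby vector is good.

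*Step 2: the operators $K_v$ act irreducibly.* The matrices $D_{e_i-e_j}=2I+N(e_ie_i^\top+e_je_j^\top)$ span all diagonal matrices. A common invariant subspace $U$ is therefore invariant under each map $y\mapsto(Qy)_iPe_i$. This map is a nonzero multiple of the orthogonal projection onto $Pe_i$, so each $Pe_i$ lies in $U$ or in $U^\perp$. Since $\sum_iPe_i=0$, those lying in $U$ sum to zero. They are therefore all of the $Pe_i$ or none, and $U$ is $\mathbb E$ or $\{0\}$.

*Step 3: $G$ is transitive on the sphere of $\mathbb E\times\{0\}$.* Rotation of $\Pi_k$ by $\pi$ preserves $\mathbb E\times\{0\}$ and acts there as the reflection along $u_k$. Let $H$ be the closed group generated by these reflections, over all good $v$. By compactness, its elements are restrictions of elements of $G$.

An $H$-invariant subspace is invariant under $K_v$ for good $v$. Since $K_v$ is polynomial in $v$, Step 1 extends this to all $v$. So $H$ is irreducible by Step 2. If $H$ were finite, one basis would diagonalize $K_v$ on a set of positive measure, and hence for all $v$, contradicting Step 2. By [14], $H$ is the full orthogonal group.

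*Step 4: every orbit meets $\mathbb E\times\{0\}$.* Let $(y,\Theta)$ maximize $y^\top Qy$ on an orbit. Its inner product with $B_v(u_k,0)$ is $-u_k^\top Q\Theta v$. For good $v$ this must vanish, since otherwise a rotation of $\Pi_k$ would increase $y^\top Qy$. Thus $\Theta v=0$ for all good $v$, and $\Theta=0$. With Step 3, this proves the lemma. ∎

### B. Exact threshold of the edge-based law

As in the second law of [4], we allow a leakage term $-\sigma\hat w$ in (4). It adds $-\sigma\Theta$ to the unperturbed system and a bounded term to the perturbation.

**Theorem 2.** *Let $N\ge4$, $Q\in\mathcal Q$ and $\sigma\ge0$. Let $w$ be constant and nonnegative, with $0<\kappa<\kappa_Q(w)$. For the law (4) with leakage $\sigma$, the supremum of the growth rate over all periodic excitations is exactly $\kappa_Q(w)-\kappa$. It is approached by trigonometric polynomials.*

*Proof.* Put $\gamma_0:=\kappa_Q(w)-\kappa$. Leakage only decreases $V$, so (7) gives $\dot V\le2\gamma_0V$. This is the upper bound.

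Write the unperturbed system as $\dot\xi=(\Lambda+B_{v(t)})\xi$, where $\Lambda(y,\Theta):=(-A(w)y,-\sigma\Theta)$. Let $\xi_0=(y_0,0)$ be a unit vector with $y_0$ attaining $\kappa_Q(w)$. Then $\exp(t_0\Lambda)\xi_0$ has norm $r=1+\gamma_0t_0+O(t_0^2)$. By Lemma 1, some $g\in G$ satisfies
$$g\exp(t_0\Lambda)\xi_0=r\xi_0 .$$
The element $g$ is a limit of finite products of factors $\exp B_a$. Each factor is the limit, as $\epsilon\to0$, of the transition matrix obtained by applying $v=a/\epsilon$ for time $\epsilon$. The spectral radius is continuous, so periodic piecewise constant signals give growth rates with limit at least $t_0^{-1}\log r$.

The monodromy matrix is continuous in $v$ for the $L^1$ norm. We may therefore replace each such signal by a nearby trigonometric polynomial whose values span $\mathbb E$, and this is an excitation. Letting $t_0\to0$ completes the proof. ∎

If $\kappa>\kappa_Q(\mathcal W)$, the unperturbed system is exponentially stable. This follows from Proposition 1 when $\sigma=0$, and directly from $V$ when $\sigma>0$. Hence $\kappa_Q(\mathcal W)$ is the exact threshold of (4) for $N\ge4$, without Assumption 2.

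**Remark 3.** For a spanning tree, $-\kappa_Q(w)$ is the least eigenvalue of the symmetric part of the edge Laplacian of [4]. The proof of Proposition 1 in [4] uses the eigenvalues of the edge Laplacian itself, which for $\alpha=0$ would permit every $c_1>0$. Theorem 2 shows that a gain condition must be added. By Proposition 2 and continuity, it is needed for every tree when $N\ge4$, even if all weights are positive.

### C. Choice of the spanning tree

**Proposition 3.** *There is an absolute constant $c>0$ such that, if $Q$ is the Laplacian of a tree on $N\ge4$ nodes with least nonzero eigenvalue $\lambda$, then*
$$c\,\frac{Nw_d}{\sqrt\lambda}\le\kappa_Q(\mathcal W_d)\le\frac{2Nw_d}{\sqrt\lambda}.$$

*Proof.* Put $g:=Qy$. Since $[s]_+=(|s|+s)/2$ and $\sum_{i,j}g_i(y_j-y_i)=-Ny^\top Qy$, we have
$$\frac{2\kappa_Q(\mathcal W_d)}{w_d}=\max_{y\in\mathbb E\setminus\{0\}}\frac{\sum_{i,j}|g_i||y_j-y_i|}{y^\top Qy}-N .\tag{11}$$

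For the upper bound, let $y^\top Qy=1$. Root the tree, and for each non-root node $i$ let $z_i$ be the difference of $y$ across the edge to its parent. Then $\|z\|=1$ and $\|y\|\le\lambda^{-1/2}$. Consequently $\|g\|_1\le2\sqrt N$, $\|y\|_1\le\sqrt{N/\lambda}$, and
$$\sum_i|g_iy_i|\le\sum_{i\ne\text{root}}|z_i|\,(2|y_i|+|z_i|)\le2\lambda^{-1/2}+1 .$$
The numerator in (11) is thus at most $4N\lambda^{-1/2}+N$.

For the lower bound, let $\phi$ be a unit eigenvector for $\lambda$. Root the tree at a node minimizing $|\phi_i|$, and colour its nodes properly in black and white. Define $r\in\mathbb E$ as follows: across the edge from $i$ to its parent, the white value exceeds the black value by $|\phi_i|$. Then $r^\top Qr\le1$. The differences at any one node have the same sign, so $|(Qr)_i|\ge|\phi_i|$ for every $i$, including the root.

Change the sign of $r$ if necessary so that $s:=\phi^\top r\ge0$, and take $y=\lambda^{-1/2}\phi+r$. Then $|g_i|\ge(1-\sqrt\lambda)|\phi_i|$, so
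$$\sum_i|g_iy_i|\ge(1-\sqrt\lambda)(\lambda^{-1/2}+s),\qquad y^\top Qy\le2\sqrt\lambda\,(\lambda^{-1/2}+s).$$
As $\sum_j|y_j-y_i|\ge N|y_i|$, (11) gives $\kappa_Q(\mathcal W_d)\ge\frac14Nw_d(\lambda^{-1/2}-3)$. This suffices when $\lambda^{-1/2}\ge6$. Otherwise use $\kappa_Q(\mathcal W_d)\ge w_d\tau_N$ and $\inf_N\tau_N/N>0$, both from Proposition 2. ∎

**Remark 4.** A star has $\lambda=1$ and needs a gain of order $Nw_d$. A path has $\lambda=2-2\cos(\pi/N)$ and needs order $N^2w_d$. Using all edges of the complete graph gives $Q=NP$, which attains the optimum $w_d\tau_N$.

### D. The node-based law

The law of [6] uses the absolute errors $\tilde x_i$, so it is not of the form (2):
$$\dot{\hat w}_{ij}=\tilde x_i(v_j-v_i).\tag{12}$$
With $\theta_i:=(w_{ij}-\hat w_{ij})_{j\ne i}$ and $\varphi_i(v):=(v_j-v_i)_{j\ne i}$, its unperturbed system is
$$\dot{\tilde x}_i=-[(\kappa I+L(w))\tilde x]_i+\theta_i^\top\varphi_i(v),\qquad \dot\theta_i=-\tilde x_i\varphi_i(v).\tag{13}$$
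Let $\tau_N'$ be the positive root of $h_N(\tau)=2$. As in Proposition 2, $\tau'_N/N\to1/(\mathrm e^2-1)$.

**Proposition 4.** *Let $\mathcal W=\mathcal W_d$ and $\rho>0$. System (13) is exponentially stable for every excitation if $w$ is constant, or if $\kappa>w_d\tau_N'$. If $0<\kappa<w_d\tau_N'$, it diverges for some periodic weights satisfying Assumption 1 and some excitation of the same period.*

*Proof.* By (10), the maximum of $-x^\top L(w)x/\|x\|^2$ over $x\in\mathbb R^N\setminus\{0\}$ and $w\in\mathcal W_d$ is $w_d\tau_N'$.

For stability, repeat the proof of Proposition 1 with $V=\sum_i\pi_i(\tilde x_i^2+\|\theta_i\|^2)$. If $\kappa>w_d\tau_N'$, take $\pi_i=1$. If $w$ is constant, $\kappa I+L(w)$ is a nonsingular M-matrix, so it has a positive diagonal Lyapunov matrix $\operatorname{diag}(\pi_i)$ [16, Ch. 6].

Now let $\kappa<w_d\tau_N'$. Choose $w\in\mathcal W_d$, a unit vector $a$ and $t_0>0$ such that $a':=\exp(-t_0(\kappa I+L(w)))a$ has norm greater than $1$.

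The forms $\|\varphi_i(v)\|^2=\|v\|^2+Nv_i^2$ on $\mathbb E$ are irreducible over $\mathbb R$ and pairwise non-proportional. Their square roots are therefore linearly independent functions, and by analyticity they take rationally independent values at some $\bar v$. Impulses along $\bar v$ then approximate arbitrary independent rotations of the $N$ planes with coordinates $\tilde x_i$ and $\theta_i^\top\varphi_i(\bar v)/\|\varphi_i(\bar v)\|$.

Start from $\tilde x=0$ and $\theta_i=\varphi_i(\bar v)/\|\varphi_i(\bar v)\|$. Rotate to $\tilde x=a$, run with $v=0$ for time $t_0$, and rotate back to $\tilde x=0$ with each $\theta_i$ a nonnegative multiple of $\varphi_i(\bar v)$. This changes $\|\theta_i\|^2$ by $a_i'^2-a_i^2$.

The state is now at rest. Move the weights slowly to their next cyclic relabelling, and repeat with $a$ relabelled in the same way. Over $N$ rounds each node uses each entry of $a$ once, so all the rotations are possible because $\|a\|=1$. At the end, the state is $\|a'\|$ times the initial one. Approximating the impulses as in Theorem 2 preserves a spectral radius greater than $1$. ∎

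## V. Example

The excitations above were matched to the topology. The following example shows that, on most of the unstable range, the waveform can be arbitrary.

Let $N$ be a multiple of $8$. Divide the agents into two teams, each consisting of four numbered blocks of size $N/8$. In graph $k\in\{1,2,3,4\}$, the two blocks numbered $k$ are leaders and receive no edges. Every other agent receives weight $w_d$ from each leader of the opposite team. Call these weights $w^k$.

**Proposition 5.** *Let $0<\kappa<Nw_d/16$ and $\det\Gamma>0$, as holds for (3) and (4). Let $v_0$ be any smooth periodic excitation. There are periodic Lipschitz weights $w_0$, cycling through $w^1,\dots,w^4$, such that the loop with $w=w_0(\epsilon t)$ and $v=\delta v_0(\epsilon t)$ diverges for all sufficiently small $\epsilon>0$ and all $0<\delta<\delta_0(\epsilon)$.*

*Proof.* Put $d:=Nw_d/8$. Solving first for the leaders and then for the other agents gives
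$$R:=\frac14\sum_{k=1}^4(\kappa I+L(w^k))^{-1}=\frac{(4\kappa+d)I+dJ}{4\kappa(\kappa+d)} .$$
Here $(Jx)_i$ is the sum of the means of $x$ over the three blocks of the opposite team whose number differs from that of $i$. On block-constant vectors, $J$ is the adjacency matrix of the cube. On their orthogonal complement it vanishes. Its eigenvalues on $\mathbb E$ are therefore $-3$, which is simple, and others in $\{-1,0,1\}$. Since $4\kappa<2d$, the determinant of $R$ on $\mathbb E$ is negative.

Let $w_0$ stay at each $w^k$ for $m$ periods of $v_0$ and pass linearly to the next in one period. Apply Lemma 2 to the pair $w_0(\epsilon t)$, $v_0(\epsilon t)$, with period $T$. Exponential stability of $\dot y=-A(w(t))y$ gives
$$y_\Theta(t)=A(w(t))^{-1}\Theta v_0(\epsilon t)+O(\epsilon).$$
For large $m$ and small $\epsilon$, the operator $-\mathcal F/T$ is thus close to $\Theta\mapsto\Gamma(R\Theta S)$, where $S\in\mathcal Q$ is the mean of $v_0v_0^\top$. The determinant of this map is $\det\Gamma\,(\det R\,\det S)^{N-1}$, which is negative because $N-1$ is odd. Hence $\mathcal F$ has a positive eigenvalue, and Lemma 2 applies. ∎

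Adding a small positive weight to every missing edge preserves the sign of the determinant, so the graphs may be taken strongly connected. For $N=8$, the example destabilizes (3) whenever $\kappa<0.5\,w_d$, although (3) is stable on every frozen graph along the cycle. By Theorem 1, no weights in $\mathcal W_d$ can do so once $\kappa>\tau_8w_d\approx0.56\,w_d$.

## VI. Conclusions

For identical scalar linear agents and irreducible weight sets, nondegenerate bilinear estimation from edge errors needs a common quadratic Lyapunov function if it is to be stable for all excitations. This remains true for arbitrarily slow topologies and arbitrarily weak excitation. With weights in $[0,w_d]$, the necessary gain grows linearly with the number of agents, and a poor spanning tree can make it quadratic. It remains open whether Assumption 2 can be removed, and what the threshold is for a prescribed excitation.

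## Appendix: On Slow Adaptation

The following is a form of the averaging criterion of [9] for periodic weights.

**Lemma 2.** *Let $w\ge0$ and $v_0$ be continuous and $T$-periodic. For $\Theta\in\mathbb M$, let $y_\Theta$ be the unique periodic solution of $\dot y=-A(w(t))y+\Theta v_0$, and define the linear map*
$$\mathcal F(\Theta):=-\Gamma\Big(\int_0^Ty_\Theta v_0^\top dt\Big).$$
*If $\mathcal F$ has an eigenvalue with positive real part, then the loop with $v=\delta v_0$ diverges for all sufficiently small $\delta>0$.*

*Proof.* Put $\nu:=\delta^2$ and $\eta:=y/\delta-y_{\Theta(t)}(t)$. This is a periodic linear change of coordinates, in which the unperturbed system reads
$$\dot\eta=-A(w)\eta-y_{\dot\Theta},\qquad \dot\Theta=-\nu\,\Gamma\big((y_\Theta+\eta)v_0^\top\big).$$
Its monodromy matrix is
$$\Psi_\nu=\begin{bmatrix}Z+O(\nu)&O(\nu)\\O(\nu)&I+\nu\mathcal F+O(\nu^2)\end{bmatrix},$$
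where $Z$, the monodromy matrix of $\dot\eta=-A(w)\eta$, has spectral radius below $1$. Dividing the second block row by $\nu$ shows that, locally uniformly in $s\in\mathbb C$,
$$\nu^{-(N-1)^2}\det\big(\Psi_\nu-(1+\nu s)I\big)\longrightarrow\det(Z-I)\det(\mathcal F-sI)\quad\text{as }\nu\to0 .$$
By Hurwitz's theorem, for small $\nu$ the matrix $\Psi_\nu$ has an eigenvalue $1+\nu s$ with $\operatorname{Re}s>0$. Its modulus exceeds $1$. ∎
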